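# Riemannian Monte Carlo without Christoffel Symbols or Determinants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lagrangian Monte Carlo removes the implicit equations from Riemannian Manifold Hamiltonian Monte Carlo, but its steps still require the Christoffel symbols of the metric $G$ and several determinants. We show that both requirements can be dropped. Given any factorization $G^{-1}=BB^{\mathsf T}$, we construct an explicit, reversible, volume-preserving integrator that accesses the metric only through a fixed number of products and solves with $B$ and $B^{\mathsf T}$ per step. The resulting sampler is exact. Under affine-invariant smoothness and curvature bounds and a Poincaré inequality for $G$, with constants at most polylogarithmic in the dimension $D$ as specified below, its version of order $2k$ mixes from a warm start in $\tilde O(D^{2/(2k-1)})$ such operations and gradient evaluations. The sampler follows a new dynamic, and we prove that this change is necessary when only values of $G$ are available. On a class of metrics covered by our mixing bound, $D/2$ evaluations of the whole matrix $G$ cannot predict a short Lagrangian trajectory better than a straight line does, up to a constant factor.

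## 1 Introduction

Hamiltonian Monte Carlo (HMC) (Duane et al., 1987) samples a density $\pi\propto e^{-U}$ on $\mathbb R^D$ by following a mechanical system for many steps before each Metropolis test. Its efficiency depends on how well the mass matrix matches the target. Riemannian Manifold HMC (RMHMC) (Girolami and Calderhead, 2011) lets this matrix vary with position, using the Hamiltonian

$$\phi(\theta)+\tfrac12p^{\mathsf T}G(\theta)^{-1}p,\qquad \phi=U+\tfrac12\log\det G .$$

The usual integrator for this system is implicit. Lan et al. (2012) obtained an explicit method, e-RMLMC, by working with velocity. Each of its steps uses the $D^3$ Christoffel symbols, two linear systems built from them, and four determinants. Lan et al. note that the added linear algebra can cancel the gain in high dimensions, and they suggest approximating the metric and its Christoffel symbols.

Part of this cost has since been removed. Brofos and Lederman (2022) reduce the four determinants to two. Cheaper methods exist for block or hierarchical metrics (Zhang and Sutton, 2014; Kailas et al., 2026), for certain diagonal metrics (Luu et al., 2026), and for preconditioners that depend only on the other members of an ensemble (Leimkuhler et al., 2018). For a general metric, Bou-Rabee et al. (2014) avoid derivatives of $G$, but their proposal is a single diffusive step and their acceptance ratio contains determinants.

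We remove derivatives of the metric and determinants together, for an arbitrary metric given by a factor, and we retain both exactness and long trajectories. To our knowledge, no earlier sampler does this. Exactness alone would mean little, since a sampler that ignores $G$ is also exact. We therefore prove, under smoothness and curvature assumptions, a warm-start mixing bound governed by the Poincaré constant of $G$. We also prove that the Lagrangian dynamic cannot be followed this cheaply from values of $G$.

Section 2 reviews Lagrangian Monte Carlo and states the lower bound. Section 3 introduces the new dynamic, and Section 4 its integrator. Section 5 gives the mixing bound and two examples, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Riemannian Manifold Lagrangian Monte Carlo

Write $|\cdot|$ for the Euclidean norm, $\partial_a$ for the derivative in direction $a$, and $\langle\cdot,\cdot\rangle_F$ for the Frobenius product. The method of Lan et al. (2012) draws $v\sim\mathcal N(0,G^{-1})$ and discretizes $\dot\theta=v$, $\dot v=-\Gamma(v,v)-G^{-1}\nabla\phi$. Expanding the Christoffel symbols $\Gamma$ gives

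$$G\ddot\theta=-(\partial_vG)v+\tfrac12\big(\langle\partial_{e_l}G,\;vv^{\mathsf T}-G^{-1}\rangle_F\big)_{l=1}^D-\nabla U. \tag{1}$$

The first term on the right needs one directional derivative. The second involves all $D$ of them, and no approximation scheme can avoid a fixed fraction of this work.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,4]$ and $0$ on $[9,\infty)$. Let $\mathcal M_D$ be the class of metrics

$$G(\theta)=I+\tfrac1{100}\,\chi(|\theta|^2/D)\,A(\theta),$$

where $A$ is a linear map from $\mathbb R^D$ to symmetric matrices with

$$\|A(\theta)\|_{\rm op}\le16|\theta|/\sqrt D\quad\text{for all }\theta. \tag{2}$$

All these metrics lie between $\frac12I$ and $\frac32I$.

**Theorem 1 (Cost of following the Lagrangian dynamic).** *There are absolute constants $c,t_0>0$ with the following property. Let $D\ge16$, $U=|\theta|^2/2$ and $0<t\le t_0$. Fix initial values with $|\theta_0|\le\frac32\sqrt D$ and $\frac12\sqrt D\le|v_0|\le2\sqrt D$. Suppose a randomized algorithm evaluates the matrix $G$ at no more than $D/2$ adaptively chosen points and returns $\hat\theta$. Then for some $G\in\mathcal M_D$ the solution of (1) satisfies*

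$$\mathbb P\big(|\hat\theta-\theta(t)|\le c\,t^2\sqrt D\big)\le2e^{-D/13}.$$

The proof is in Appendix A. These initial values are the typical ones at stationarity. The straight line $\theta_0+tv_0$ has error $O(t^2\sqrt D)$ and uses no evaluations, while $D$ evaluations determine $G\in\mathcal M_D$ completely. The threshold is therefore sharp up to a factor of two. The theorem allows unlimited arithmetic, so it covers sparse, low-rank and randomized substitutes for $\Gamma$ built from values of $G$.

## 3 Moving from Christoffel Symbols to Probes

Let $B(\theta)$ be any invertible matrix with $BB^{\mathsf T}=G^{-1}$. Such a factor is what one ordinarily uses to draw the velocity. A *factor operation* applies one of $B(\theta)$, $B(\theta)^{\mathsf T}$, $B(\theta)^{-1}$, $B(\theta)^{-\mathsf T}$ to one vector at one point $\theta$. Define

$$S(a)=B^{-1}\,\partial_{Ba}B,\qquad S_i=S(e_i).$$

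In terms of the whitened velocity $w=B^{-1}v$, the motion $\dot\theta=Bw$ preserves $\pi\otimes\mathcal N(0,I)$ if the force $-B^{\mathsf T}\nabla U$ is supplemented by the divergence term $\sum_iS_i^{\mathsf T}e_i$ (Ma et al., 2015; Leimkuhler et al., 2018). This term again involves $D$ derivatives. It is the mean of $S(u)^{\mathsf T}u$ for a standard normal $u$, and estimates of this kind are familiar in Brownian dynamics (Fixman, 1978; Delong et al., 2014). Substituting the estimate for its mean, however, injects energy into $w$.

We let the random vector supply that energy. Introduce two *probes* $u,y\in\mathbb R^D$, write $z=(\theta,w,u,y)$, and set

$$E(z)=U(\theta)+\tfrac12\big(|w|^2+|u|^2+|y|^2\big),\qquad\mu\propto e^{-E}.$$

Our dynamic $\dot z=V(z)$ is

$$\begin{aligned}
\dot\theta&=Bw,\\
\dot w&=-B^{\mathsf T}\nabla U+\tfrac12S(u)^{\mathsf T}u+\tfrac12S(y)^{\mathsf T}y,\\
\dot u&=-\tfrac12S(u)w-\tfrac12\big(S(w)-S(w)^{\mathsf T}\big)u,\\
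\dot y&=-\tfrac12S(y)w-\tfrac12\big(S(w)-S(w)^{\mathsf T}\big)y .
\end{aligned}\tag{3}$$

It conserves $E$, because $w\cdot S(u)^{\mathsf T}u=u\cdot S(u)w$ and $S(w)-S(w)^{\mathsf T}$ is antisymmetric. It also preserves volume. The divergence of the first line is the trace of $a\mapsto S(a)w$, and each of the last two lines contributes minus half of that trace.

The energy contains no determinant, and (3) differentiates $B$ in only three directions.

## 4 Explicit Riemannian Manifold Probe Monte Carlo

We now integrate (3) without differentiating $B$ at all. For an offset $d\ne0$, the *$u$-probe step* of duration $t$ leaves $w$ unchanged and sets

$$\begin{aligned}
\tilde\theta&=\theta+d\,B(\theta)u, &\qquad \theta^*&=\theta+t\,B(\tilde\theta)w,\\
u^*&=B(\theta^*)^{-1}(\tilde\theta-\theta^*)/d, &\qquad y^*&=B(\theta^*)^{\mathsf T}B(\theta)^{-\mathsf T}y .
\end{aligned}\tag{4}$$

The position moves according to the metric at a nearby point $\tilde\theta$, which stays fixed during the step. The update of $y$ cancels the change of volume caused by the update of $u$. The *$y$-probe step* exchanges the roles of $u$ and $y$. Each uses five factor operations.

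Two older ideas enter here. Moving one copy of the position with coefficients evaluated at another underlies the extended phase space integrators of Pihajoki (2015) and Tao (2016), applied to RMHMC by Cobb et al. (2019). Those integrators still differentiate $G$. Cancelling a determinant with an auxiliary Gaussian field is a device from lattice gauge theory (Duane and Pendleton, 1988).

Fix $k\ge1$ and $\delta>0$. Let $\alpha_j=-\alpha_{-j}$, for $0<|j|\le k$, be the central difference weights, determined by

$$\sum_j\alpha_j\,j^m=\mathbf 1_{\{m=1\}},\qquad0\le m\le2k. \tag{5}$$

The *kick* of duration $t$ changes only $w$. With $B=B(\theta)$, it is

$$w^*=w-tB^{\mathsf T}\nabla U+\frac t{2\delta}\sum_j\alpha_j\Big[B(\theta+j\delta Bu)^{\mathsf T}B^{-\mathsf T}u+B(\theta+j\delta By)^{\mathsf T}B^{-\mathsf T}y\Big]. \tag{6}$$

Consider the following list of $4k+1$ flows: first the kick, and then, for each $j$, the two probe steps with offset $j\delta$, run at speed $j\alpha_j/2$. Let $\Phi^{(1)}_t$ run each of them for time $t/2$, and then each again for time $t/2$ in reverse order. Following Yoshida (1990), define

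$$\Phi^{(i+1)}_t=\Phi^{(i)}_{\gamma_it}\circ\Phi^{(i)}_{(1-2\gamma_i)t}\circ\Phi^{(i)}_{\gamma_it},\qquad\gamma_i=\big(2-2^{1/(2i+1)}\big)^{-1},$$

with $\delta$ held fixed. Our integrator is $\Phi_t=\Phi^{(k)}_t$. For $k=1$ and constant $B$ it is the ordinary leapfrog method.

> **Algorithm 1: Riemannian Manifold Probe Monte Carlo (one iteration)**
>
> Parameters: $k$, $\delta$, step size $\varepsilon$, maximum number of steps $L$.
>
> 1. With probability $1/2$, keep $\theta$ and stop.
> 2. Draw $w,u,y\sim\mathcal N(0,I)$ independently and set $z=(\theta,w,u,y)$.
> 3. Draw $n$ uniformly from $\{0,\dots,L-1\}$ and $s$ uniformly from $(0,\varepsilon)$.
> 4. By a fair coin, set $z^*=\Phi_s\circ\Phi_\varepsilon^n(z)$ or $z^*=\Phi_\varepsilon^n\circ\Phi_s(z)$.
> 5. Move to $\theta^*$ with probability $\min\{1,e^{E(z)-E(z^*)}\}$.

**Theorem 2 (Detailed balance without volume correction).** *Let $U$ be differentiable, and let $B$ be measurable and everywhere invertible. For all $k$, $\delta$ and $t$, the map $\Phi_t$ is a volume-preserving bijection of $\mathbb R^{4D}$ and is reversible under $w\mapsto-w$. The number of gradient evaluations and factor operations it uses depends only on $k$, and its remaining arithmetic is $O_k(D)$. Algorithm 1 satisfies detailed balance with respect to $\pi$ for all parameter values.*

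The proof is in Appendix B. In particular, the finite differences cause no bias, and no step size makes the integrator singular.

## 5 Theoretical Results

### 5.1 Mixing Time

From now on $U$ and $B$ are smooth. We state the assumptions in the whitened coordinates around each point:

$$b_\theta(x)=B(\theta)^{-1}B\big(\theta+B(\theta)x\big),\qquad h_\theta(x)=B(\theta)^{\mathsf T}\nabla U\big(\theta+B(\theta)x\big).$$

Choose any norm $\|\cdot\|$ on $\mathbb R^D$ with $|a|\le\sqrt D\,\|a\|$. Matrices and derivatives carry the induced operator norms. Let $m(\theta)$ be the largest norm of a derivative of $h_\theta$ of order $0,\dots,2k+2$ on the ball $\|x\|\le1$.

* **(A1) Smoothness of the factor.** For every $\theta$, the derivatives of orders $0,\dots,2k+2$ of $b_\theta$, $b_\theta^{\mathsf T}$, $b_\theta^{-1}$ and $b_\theta^{-\mathsf T}$ have norm at most $K$ on $\|x\|\le1$.
* **(A2) Typical sizes.** For some $r\ge1$ and all $\ell\ge1$, we have $\pi(m>r^2\ell)\le e^{-\ell}$ and $\mathbb P(\|\xi\|^2>r^2\ell)\le e^{-\ell}$, where $\xi\sim\mathcal N(0,I)$.
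* **(A3) Curvature.** Everywhere, $\sum_i(S_i^{\mathsf T}S_i+S_iS_i^{\mathsf T})\preceq\Lambda I$ and $B^{\mathsf T}(\nabla^2U)B\succeq-\Lambda I$.
* **(A4) Poincaré inequality.** For some $0<\lambda\le\Lambda$ and all $g\in C_c^\infty$,
$$\lambda\operatorname{Var}_\pi g\le\mathcal E(g):=\int\nabla g^{\mathsf T}G^{-1}\nabla g\,d\pi .$$

An affine change of $\theta$, with $B$ transformed accordingly, alters neither the algorithm nor these constants. The condition number of $G$ does not appear.

**Theorem 3 (Mixing from a warm start).** *Assume (A1)–(A4). Let the initial law satisfy $\pi_0\le M\pi$, and let $0<\gamma\le1$. There are an absolute constant $C_0$ and a constant $Z_0=Z_0(k,K)$ for which the following holds. Set*

$$Z=\max\Big\{Z_0,\ \frac{Mr(1+\Lambda)\log(3D)}{\gamma\lambda}\Big\},\qquad R=r\sqrt{20\log(DZ)},\qquad\tau=\Lambda^{-1/2},$$

*and run Algorithm 1 with*

$$L=\big\lceil\tau R\,(DZ^7)^{2/(2k-1)}\big\rceil,\qquad\varepsilon=\tau/L,\qquad\delta=\sqrt{\varepsilon/R}.$$

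*Then the law $\pi_n$ after $n\ge C_0(\Lambda/\lambda)\log(2M/\gamma)$ iterations satisfies $\chi^2(\pi_n\,\|\,\pi)\le\gamma^2$.*

The proof is in Appendices C and D. If $k$ and $K$ are fixed and $r,\Lambda,1/\lambda,M,1/\gamma$ are at most polylogarithmic in $D$, the whole run uses

$$\tilde O\big(D^{2/(2k-1)}\big)$$

gradient evaluations and factor operations, where $\tilde O$ hides powers of $\log D$.

The use of high-order compositions to improve dimension dependence goes back to Creutz and Gocksch (1989). Our argument for the convergence rate adapts ideas from $L^2$ hypocoercivity and second-order lifts (Dolbeault et al., 2015; Eberle and Lörler, 2024), and applies them directly to the numerical trajectories. For a constant mass matrix, Bou-Rabee (2026) proves accelerated mixing of Metropolis-adjusted HMC with random integration times.

### 5.2 Dense Metrics

Take $G\in\mathcal M_D$, $U=|\theta|^2/2$, $B=G^{-1/2}$ and $\|a\|=|a|/\sqrt D$. By (2), each derivative of $G$ is bounded in this norm independently of $D$. Since $\|G-I\|_{\rm op}\le\frac12$, the binomial series gives the same for $B^{\pm1}$. Hence (A1) holds for every $k$, with $K=K(k)$.

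The map $h_\theta(x)=B(\theta)(\theta+B(\theta)x)$ is affine, so $m(\theta)=O(1+\|\theta\|)$. Gaussian concentration then gives (A2) with $r=O(1)$. Next, $\|S_i\|_{\rm op}=O(\|e_i\|)=O(D^{-1/2})$ and $U$ is convex, so (A3) holds with $\Lambda=O(1)$. The Gaussian Poincaré inequality gives (A4) with $\lambda=2/3$.

One evaluation of $G$ suffices for any factor operation. Thus, for fixed $M,\gamma$ and any $\eta>0$, an entire run of Algorithm 1 needs $O(D^\eta)$ evaluations of $G$ on this class. By Theorem 1, following one short Lagrangian trajectory needs more than $D/2$.

### 5.3 Heavy-Tailed Distributions

For fixed $\nu>0$, take $U=\frac{\nu+1}2\sum_i\log(1+\theta_i^2)$ and $B=\operatorname{diag}\big(\sqrt{1+\theta_i^2}\big)$, or any affine image of this pair. The tails are polynomial, so no constant metric satisfies (A4).

Put $\|a\|=2\max_i|a_i|$ and $s_i=\theta_i/\sqrt{1+\theta_i^2}\in(-1,1)$. Then

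$$b_\theta(x)=\operatorname{diag}\Big(\sqrt{1+2s_ix_i+x_i^2}\Big),\qquad h_\theta(x)_i=\frac{(\nu+1)(s_i+x_i)}{1+2s_ix_i+x_i^2}.$$

On the unit ball, $1+2s_ix_i+x_i^2\ge\frac14$. So (A1) and (A2) hold for every $k$, with $K=K(k)$ and $r=O(\sqrt{\log(3D)})$. Since $S_i=s_ie_ie_i^{\mathsf T}$ and $B^{\mathsf T}(\nabla^2U)B=(\nu+1)\operatorname{diag}(1-2s_i^2)$, (A3) holds with $\Lambda=\nu+2$.

The substitution $\theta_i=\sinh t_i$ makes the metric Euclidean and gives each $t_i$ the log-concave density proportional to $\cosh^{-\nu}t_i$. This density has a spectral gap, and tensorization gives (A4) with $\lambda=\lambda(\nu)$. The cost is again $O(D^\eta)$ for any $\eta>0$.

## 6 Conclusions and Discussion

The Christoffel symbols, the linear systems built from them, and the determinants in the method of Lan et al. (2012) can all be removed without losing exactness. Under (A1)–(A4), the resulting sampler converges from a warm start at a rate set by the Poincaré constant of the metric. When the metric is known only through its values, this saving requires leaving the Lagrangian dynamic.

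The results have several limits.

* We count factor operations. They are cheap for sparse triangular or similarly structured factors, but a metric supplied as an unstructured dense matrix must still be factored at each evaluation point.
* The constants grow with $k$, and the number of stages grows exponentially in $k$. The cost also contains a small power of $M/\gamma$, so the warm start matters. We report no experiments.
* Theorem 1 concerns the dynamic (1), not the sampling problem itself. It does not cover reverse-mode differentiation of a program for $G$.

It would be useful to find the best exponent for the simplest scheme, $k=1$, where our estimates are crude, and to obtain a guarantee from a cold start.

# Appendix: Derivations and Proofs

## A Lower Bound for Lagrangian Dynamics

We prove Theorem 1. In this section $\|a\|=|a|/\sqrt D$.

**Reduction to the initial acceleration.** Write $A_l=A(e_l)$ and $A^*(T)=(\langle A_l,T\rangle_F)_l$. For $\|\theta\|\le2$, equation (1) reads

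$$\ddot\theta=F(\theta,v):=G^{-1}\Big[-\tfrac1{100}A(v)v+\tfrac1{200}A^*(vv^{\mathsf T}-G^{-1})-\theta\Big].$$

By (2) and duality, $\|A^*(T)\|\le16\|T\|_{\rm tr}/D$, where $\|\cdot\|_{\rm tr}$ is the trace norm. Also $\|ab^{\mathsf T}\|_{\rm tr}/D=\|a\|\|b\|$ and $\|T\|_{\rm tr}/D\le\|T\|_{\rm op}$. Hence $F$ and its first derivative are bounded by absolute constants on $\{\|\theta\|\le2,\ \|v\|\le3\}$. For a small absolute $t_0$, the solution stays in this set up to time $t_0$, and

$$\big\|\theta(t)-\theta_0-tv_0-\tfrac12t^2F(\theta_0,v_0)\big\|\le C_1t^3$$

with $C_1$ absolute.

Give the algorithm $A(\theta_0)$ and $A(v_0)$ for free, and answer each query $x$ with $A(x)$, which determines $G(x)$. The algorithm then knows $T=v_0v_0^{\mathsf T}-G(\theta_0)^{-1}$ and can form

$$\hat a=200\Big[\tfrac2{t^2}G(\theta_0)(\hat\theta-\theta_0-tv_0)+\tfrac1{100}A(v_0)v_0+\theta_0\Big].$$

If $\|\hat\theta-\theta(t)\|\le ct^2$, then for small enough $c$ and $t_0$,

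$$\|\hat a-A^*(T)\|\le600(c+C_1t_0)\le\tfrac1{32}. \tag{7}$$

**A random metric.** Let $A_l=(\Xi_l+\Xi_l^{\mathsf T})/(2D)$, where all entries of $\Xi_1,\dots,\Xi_D$ are independent standard normals. For symmetric $T$, we have $\langle A_l,T\rangle_F\sim\mathcal N(0,\|T\|_F^2/D^2)$.

The supremum of $\sum_la_l\,b^{\mathsf T}\Xi_lb'$ over unit vectors $a,b,b'$ is at most four times its maximum over a $\frac14$-net of the sphere, and such a net with at most $9^D$ points exists. The maximum exceeds $4\sqrt D$ with probability at most $9^{3D}e^{-8D}\le e^{-D}$. So (2) holds with probability at least $1-e^{-D}$.

Run the algorithm on this unconditioned Gaussian $A$, letting it stop with an arbitrary output if the answers are inconsistent with (2). By linearity, and by adding queries if needed, we may assume that it learns $A(q_1),\dots,A(q_j)$, where $j=\lfloor D/2\rfloor+2$ and the $q_i$ are orthonormal and chosen adaptively. Complete them to an orthonormal basis, as a function of the transcript and the algorithm's random seed.

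The law of $(A_1,\dots,A_D)$ is invariant under rotations of the index $l$. By induction on the queries, given the transcript and the seed, $A(q_{j+1}),\dots,A(q_D)$ are therefore independent copies of $A_1$.

For any transcript consistent with (2),

$$\|T\|_F\ge|v_0|^2-2\ge D/8 .$$

The $n=D-j\ge D/4$ coordinates $q_l\cdot A^*(T)=\langle A(q_l),T\rangle_F$, $l>j$, are thus conditionally independent centered normals with a common standard deviation of at least $1/8$. The vector $\hat a$ is fixed by the conditioning. A ball of given radius has the largest Gaussian mass when it is centered at the mean, so (7) has conditional probability at most

$$\mathbb P(\chi^2_n\le D/16)\le\mathbb P(\chi_n^2\le n/4)\le(e^{3/4}/4)^{n/2}\le e^{-D/13}.$$

Consequently some $A$ satisfying (2) has success probability at most $e^{-D/13}/(1-e^{-D})\le2e^{-D/13}$. ∎

## B Volume Preservation and Detailed Balance

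We prove Theorem 2. Consider the change of variables

$$(\theta,w,u,y)\mapsto\big(\theta,\ w,\ \tilde\theta=\theta+dB(\theta)u,\ \tilde y=B(\theta)^{-\mathsf T}y\big).$$

For fixed $(\theta,w)$ it is affine in $(u,y)$, with determinant $\det(dB)\det(B^{-\mathsf T})=d^D$. By Fubini's theorem it multiplies Lebesgue measure by a constant.

In the new variables, (4) is the shear $\theta\mapsto\theta+tB(\tilde\theta)w$, with $w,\tilde\theta,\tilde y$ fixed. The probe steps are therefore volume-preserving one-parameter groups. So is the kick, because its increment does not depend on $w$.

Let $\iota$ negate $w$. Conjugation by $\iota$ reverses time in each of these groups. Since $\Phi_t$ is a palindromic composition of them, $\iota\Phi_t\iota=\Phi_t^{-1}$. The operation count follows from (4) and (6).

Fix $n$ and $s$, and put $\Psi^+=\Phi_s\Phi_\varepsilon^n$ and $\Psi^-=\Phi_\varepsilon^n\Phi_s$. Then $\iota\Psi^\mp\iota=(\Psi^\pm)^{-1}$, so $(z,\pm)\mapsto(\iota\Psi^\pm z,\mp)$ is a volume-preserving involution. The density of accepted moves is proportional to $\min\{e^{-E(z)},e^{-E(\Psi^\pm z)}\}$. It is invariant under this involution, which exchanges $\theta$ and $\theta^*$. Integrating out the other variables and averaging over $n$ and $s$ gives detailed balance. ∎

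## C Accuracy of the Numerical Solution

From here on, $C$ denotes constants that depend only on $k$ and $K$, and $C_0$ denotes absolute constants. Both may change from line to line. For $R\ge1$, define

$$\mathcal G=\{z:\ \|w\|,\|u\|,\|y\|\le R,\ m(\theta)\le R^2\},\qquad\kappa=(R\varepsilon)^{k-1/2}.$$

### C.1 One Step

**Proposition 1.** *Assume (A1). Let $\delta=\sqrt{\varepsilon/R}$, with $R\varepsilon$ below a constant depending on $k$ and $K$. For $z\in\mathcal G$ and $0\le t\le\varepsilon$, the curve $z_t=\Phi_t(z)$ satisfies $\dot z_t=V(z_t)+e_t$, where*

$$\|B(\theta_t)^{-1}e_t^\theta\|\le CR\kappa,\qquad\|e_t^w\|,\|e_t^u\|,\|e_t^y\|\le CR^2\kappa .$$

*Moreover, $\big|\frac d{dt}E(z_t)\big|\le CDR^3\kappa$.*

*Proof.* **The vector fields.** Put $\hat w=B^{-1}B(\theta+dBu)w$. Differentiating (4) in $t$ shows that the $u$-probe step has vector field $X_u(d)/d$, where

$$X_u(d)=\big(dB\hat w,\ \ 0,\ \ -\hat w-dS(\hat w)u,\ \ dS(\hat w)^{\mathsf T}y\big).$$

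This is smooth at $d=0$, and $\hat w=w+dS(u)w+O(d^2)$. Hence

$$X_u'(0)=\big(Bw,\ 0,\ -S(u)w-S(w)u,\ S(w)^{\mathsf T}y\big).$$

Define $X_y$ by exchanging $u$ and $y$. Let $X_0(d)$ have only a $w$-component, equal to

$$B(\theta+dBu)^{\mathsf T}B^{-\mathsf T}u+B(\theta+dBy)^{\mathsf T}B^{-\mathsf T}y-2dB^{\mathsf T}\nabla U,$$

and put $X=\frac12(X_u+X_y+X_0)$. Comparison with (3) gives $X'(0)=V$.

In the time variable $\sigma=t/\delta$, the $4k+1$ flows that make up $\Phi$ have vector fields

$$\tfrac12\alpha_jX_u(j\delta),\qquad\tfrac12\alpha_jX_y(j\delta),\qquad\tfrac12\sum_j\alpha_jX_0(j\delta).$$

Their sum is $W=\sum_j\alpha_jX(j\delta)$.

**Rescaling.** Let $\theta_0$ be the initial position. Use coordinates $\bar z=(x,\bar w,\bar u,\bar y)$ given by $\theta=\theta_0+B(\theta_0)x$ and $(w,u,y)=R(\bar w,\bar u,\bar y)$. Measure $\bar z$ by the largest of its four norms. In these coordinates the fields above keep their form, with $(B,\nabla U,\delta)$ replaced by

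$$\big(b_{\theta_0},\ h_{\theta_0}/R^2,\ \bar\delta\big),\qquad\bar\delta=R\delta=\sqrt{R\varepsilon}.$$

The field $V$ becomes $R\bar V$, where $\bar V$ is (3) with the same replacements.

Consider the region $\|x\|\le\frac12$, $\|\bar w\|,\|\bar u\|,\|\bar y\|\le2$. If $2kK\bar\delta\le\frac12$, every evaluation point lies in the unit ball. Each field is built by composition and matrix-vector multiplication from maps controlled by (A1) and by $m(\theta_0)\le R^2$. The chain and product rules bound its derivatives through order $2k+1$ by $C$. They give the same bound for the derivatives in $d$ of the rescaled $X(d)$, for $|d|\le k\bar\delta$. These rules involve only operator norms, so the dimension does not enter. By (5) and Taylor's theorem,

$$\|W-\bar\delta\bar V\|\le C\bar\delta^{2k+1}. \tag{8}$$

**The composition error.** We have $\sigma\le\varepsilon/\delta=\bar\delta$. For small $\bar\delta$, all intermediate states therefore stay in the region, and $\sigma\mapsto\bar z(\sigma)$ has derivatives through order $2k+1$ bounded by $C$.

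A symmetric splitting has order two, and each triple composition in Section 4 raises the order by two (Yoshida, 1990; Hairer et al., 2006, Sections II.4–II.5). So $\bar z(\sigma)$ has the same Taylor polynomial of degree $2k$ as the exact flow of $W$. The defect $\partial_\sigma\bar z-W(\bar z)$ thus vanishes at $0$ together with its first $2k-1$ derivatives, and its derivative of order $2k$ is bounded by $C$. Its norm is at most $C\sigma^{2k}\le C\bar\delta^{2k}$.

Since $\partial_t=(R/\bar\delta)\partial_\sigma$, combining this with (8) gives

$$\|\partial_t\bar z-R\bar V(\bar z)\|\le CR\bar\delta^{2k-1}=CR\kappa .$$

Undoing the rescaling gives the bounds on $e_t$.

Finally, $V$ conserves $E$, so

$$\tfrac d{dt}E(z_t)=(B^{\mathsf T}\nabla U)\cdot(B^{-1}e_t^\theta)+w\cdot e_t^w+u\cdot e_t^u+y\cdot e_t^y .$$

Here $\|B^{\mathsf T}\nabla U\|=\|b_{\theta_0}^{\mathsf T}h_{\theta_0}\|\le KR^2$. The inequality $|a\cdot a'|\le D\|a\|\|a'\|$ completes the proof. ∎

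### C.2 Whole Trajectories

Take the parameters of Theorem 3. For $t=n\varepsilon+s\in[0,\tau]$ with $0\le s\le\varepsilon$, put $z_t=\Phi_s\Phi_\varepsilon^n(z)$. This path is continuous and piecewise smooth, and each map $z\mapsto z_t$ preserves volume. Let

$$\Omega=\{z:\ z_{n\varepsilon}\in\mathcal G\text{ for }0\le n<L\}.$$

Since $\tau\le\lambda^{-1/2}\le(1+\Lambda)/\lambda$, each of $\tau r$, $r$ and $\log D$ is at most $Z$. It follows that

$$R^2\le40r^2Z,\qquad\kappa\le\frac1{DZ^7},\qquad L\le C_0D^2Z^{16}. \tag{9}$$

Proposition 1 applies once $Z_0$ is large. Up to the first grid time at which the path leaves $\mathcal G$, and up to time $\tau$ on $\Omega$, the energy changes by at most

$$\beta:=C\tau DR^3\kappa\le CZ^{-5/2}\le1 .$$

By (A2), $\mu(\mathcal G^c)\le4(DZ)^{-20}$. Let $O_n$ be the set of $z$ whose first grid point outside $\mathcal G$ has index $n$. Volume preservation and the energy bound give

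$$\mu(O_n)\le e^\beta\mu(\Phi_\varepsilon^nO_n)\le e\,\mu(\mathcal G^c).$$

Summing over $n<L$ yields $\mu(\Omega^c)\le C_0Z^{-4}$.

Let $\omega_t$ be the density, with respect to $\mu$, of the image of $\mu|_\Omega$ under $z\mapsto z_t$. Then $0\le\omega_t\le e^\beta$ and $\int\omega_t\,d\mu=\mu(\Omega)$. Therefore

$$\omega_t\le e,\qquad\|\omega_t-1\|_{L^2(\mu)}^2\le\zeta^2:=e^\beta-1+\mu(\Omega^c)\le CZ^{-5/2}. \tag{10}$$

## D Convergence of the Markov Chain

We write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$, which contains $L^2(\pi)$. Let

$$\mathcal Hg=-e^U\operatorname{div}(e^{-U}G^{-1}\nabla g),\qquad\|g\|_*^2=\|\mathcal Hg\|_2^2+\Lambda\,\mathcal E(g).$$

Note that $\mathcal E(g)=\langle g,\mathcal Hg\rangle$.

### D.1 A Bochner Estimate

**Proposition 2.** *Assume (A3). For $g\in C_c^\infty$, let $\psi=Vg=w\cdot B^{\mathsf T}\nabla g$. Under $\mu$,*

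$$\mathbb E[\psi\mid\theta]=0,\qquad\mathbb E[V\psi\mid\theta]=-\mathcal Hg,\qquad\|\psi\|_2^2=\|\nabla_w\psi\|_2^2=\mathcal E(g),$$

$$\|B^{\mathsf T}\nabla_\theta\psi\|_2^2\le30\|g\|_*^2,\qquad\|V\psi\|_2^2\le61\|g\|_*^2 .$$

*Proof.* The claims about $\psi$ and $\nabla_w\psi$ are immediate. Put $a=B^{\mathsf T}\nabla g$ and $Y=Ba$, and define

$$N=B^{\mathsf T}(\nabla^2g)B,\qquad P_{ij}=a^{\mathsf T}S_ie_j,\qquad Q_{ij}=e_j^{\mathsf T}S_ia .$$

By (A3), $\|P\|_F^2+\|Q\|_F^2\le\Lambda|a|^2$. The product rule gives

$$\partial_{Be_i}a_j=(N+P)_{ij},\qquad(B^{-1}\partial_{Be_i}Y)_j=(N+P+Q)_{ij}.$$

So the Jacobian matrix $\partial Y$ is similar to the transpose of $J=N+P+Q$. From (3),

$$V\psi=w^{\mathsf T}(N+P)w+\tfrac12u^{\mathsf T}Qu+\tfrac12y^{\mathsf T}Qy-\nabla U\cdot Y. \tag{11}$$

Its conditional mean is $\operatorname{tr}J-\nabla U\cdot Y=\operatorname{div}Y-\nabla U\cdot Y=-\mathcal Hg$.

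Integrating by parts twice,

$$\|\mathcal Hg\|_2^2=\int Y\cdot\nabla(\nabla U\cdot Y-\operatorname{div}Y)\,d\pi=\int\big[Y^{\mathsf T}(\nabla^2U)Y+\operatorname{tr}\big((\partial Y)^2\big)\big]\,d\pi .$$

The first term of the last integrand is at least $-\Lambda|a|^2$. Since $N$ is symmetric, the second satisfies

$$\operatorname{tr}J^2\ge\tfrac12\|N\|_F^2-3\|P+Q\|_F^2\ge\tfrac12\|N\|_F^2-6\Lambda|a|^2 .$$

Hence $\mathbb E\|N\|_F^2\le14\|g\|_*^2$, and

$$\|B^{\mathsf T}\nabla_\theta\psi\|_2^2=\mathbb E\|N+P\|_F^2\le30\|g\|_*^2 .$$

The conditional variance of (11) is at most $2\|N+P\|_F^2+\|Q\|_F^2$. Adding its expectation to $\|\mathcal Hg\|_2^2$ gives the last bound. ∎

### D.2 An Approximate Spectral Gap

Let $\mathcal P$ be the transition operator of Algorithm 1, and let $\mathcal D(f)=\langle f,(I-\mathcal P)f\rangle$.

**Proposition 3.** *In the setting of Theorem 3, every measurable $f:\mathbb R^D\to[-1,1]$ satisfies*

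$$\frac\lambda\Lambda\operatorname{Var}_\pi f\le C_0\,\mathcal D(f)+CZ^{-5/2}.$$

*Proof.* Define

$$q_t^2=\int_\Omega\big(f(\theta_t)-f(\theta_0)\big)^2d\mu,\qquad q^2=\frac1\tau\int_0^\tau q_t^2\,dt .$$

With probability $1/4$, the algorithm proposes $z_t$ with $t$ uniform on $[0,\tau]$. On $\Omega$ it accepts with probability at least $1/e$. Hence $q^2\le8e\,\mathcal D(f)$.

For $\varphi\in L^2(\mu)$, let $I_t(\varphi)=\int_\Omega f(\theta_0)\varphi(z_t)\,d\mu$. Replace $f(\theta_0)$ by $f(\theta_t)$, and then $\omega_t$ by $1$. By Cauchy–Schwarz and (10),

$$|I_t(\varphi)-\langle f,\varphi\rangle|\le(2q_t+\zeta)\|\varphi\|_2 . \tag{12}$$

Take $g$ and $\psi$ as in Proposition 2, so that $\langle f,\psi\rangle=0$ and $\langle f,V\psi\rangle=-\langle f,\mathcal Hg\rangle$. By Proposition 1 and Fubini's theorem, $I_t(\psi)$ is absolutely continuous in $t$, with derivative $I_t(V\psi)+\Delta_t$, where

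$$|\Delta_t|\le C\sqrt D\,R^2\kappa\,\big(\|B^{\mathsf T}\nabla_\theta\psi\|_2+\|\nabla_w\psi\|_2\big)\le C\sqrt D\,R^2\kappa\,(1+\tau)\|g\|_*\le CZ^{-3}\|g\|_* .$$

Here we used $\omega_t\le e$, then $\mathcal E(g)^{1/2}\le\tau\|g\|_*$, and then (9). Integrating twice,

$$\int_0^\tau\big(I_t(\psi)-I_0(\psi)\big)\,dt=\int_0^\tau(\tau-t)\big(I_t(V\psi)+\Delta_t\big)\,dt .$$

Apply (12) to both sides. Since $q_0=0$ and $\int_0^\tau q_t\,dt\le\tau q$,

$$\tfrac12\tau^2|\langle f,\mathcal Hg\rangle|\le2\tau(q+\zeta)\|\psi\|_2+\tau^2(2q+\zeta)\|V\psi\|_2+C\tau^2Z^{-3}\|g\|_* .$$

By Proposition 2 and (10), this gives

$$|\langle f,\mathcal Hg\rangle|\le\big(C_0q+CZ^{-5/4}\big)\|g\|_*\qquad(g\in C_c^\infty). \tag{13}$$

We next extend (13) to a larger class of $g$. By (A1), each compact set $\{\theta+B(\theta)x:\|x\|\le1\}$ contains a $G$-ball about $\theta$ whose radius does not depend on $\theta$. So the metric $G$ is complete. On a complete connected Riemannian manifold with a smooth positive weight, the weighted Laplacian is essentially self-adjoint on $C_c^\infty$ (Bakry et al., 2014, Section 3.2). Thus (13) and (A4) extend to the domain of the self-adjoint closure of $\mathcal H$. This closure annihilates constants, and its spectrum on their orthogonal complement lies in $[\lambda,\infty)$.

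Choose $g=(\mathcal H+\Lambda)^{-1}f$. By the spectral theorem,

$$\|g\|_*^2=\langle f,\mathcal Hg\rangle=\big\langle f,\mathcal H(\mathcal H+\Lambda)^{-1}f\big\rangle\ge\frac\lambda{2\Lambda}\operatorname{Var}_\pi f .$$

Then (13) gives $\|g\|_*\le C_0q+CZ^{-5/4}$. Squaring proves the proposition. ∎

### D.3 Proof of Theorem 3

The chain is reversible and holds with probability at least $1/2$, so $0\le\mathcal P\le I$ on $L^2(\pi)$. Hence

$$\operatorname{Var}_\pi f-\operatorname{Var}_\pi\mathcal Pf=\langle f,(I-\mathcal P^2)f\rangle\ge\mathcal D(f).$$

Let $f_n=M^{-1}d\pi_n/d\pi$. By reversibility $f_n=\mathcal P^nf_0$, so $0\le f_n\le1$. Proposition 3 gives

$$\operatorname{Var}_\pi f_{n+1}\le\Big(1-\frac\lambda{C_0\Lambda}\Big)\operatorname{Var}_\pi f_n+CZ^{-5/2}.$$

Iterating, and using $M^2\Lambda/\lambda\le\gamma^2Z^2$, we obtain

$$\chi^2(\pi_n\,\|\,\pi)=M^2\operatorname{Var}_\pi f_n\le M^2e^{-n\lambda/(C_0\Lambda)}+C\gamma^2Z^{-1/2}.$$

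The second term is at most $\gamma^2/2$ when $Z_0$ is large enough. The first is at most $\gamma^2/2$ when $n\ge2C_0(\Lambda/\lambda)\log(2M/\gamma)$. ∎
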